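\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\newcommand{\lqqd}{\hfill $\square$\par\medskip}
\newcommand{\pf}{\noindent\textbf{Proof.-} }
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Hom}{Hom}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}
\title{On the states groups of controllable group codes with arbitrary finite abelian information group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wide-sense homomorphic encoder (WSHE) is a finite state machine defined over an extension $U\boxtimes S$ of its information group $U$ by its states group $S$. We consider observable encoders, those whose trellis paths are determined by their codewords. Arpasi showed that if the extension is abelian and $U=\Z_p$, then the code can be controllable only when $S\cong\Z_p^j$. He asked what happens when $U$ is cyclic or elementary abelian.

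We solve this problem for all finite abelian groups $U$ and $S$. Write $S\cong\Z_{s_1}\oplus\dots\oplus\Z_{s_n}$ with $s_{i+1}\mid s_i$ and $s_{n+1}=1$, and put $\Gamma(S)=\bigoplus_i\Z_{s_i/s_{i+1}}$. Some observable WSHE with groups $U$ and $S$ produces a controllable code if and only if $|k\Gamma(S)|$ divides $|kU|$ for every integer $k\geq1$. For each fixed abelian extension we also find the exact number of controllable next state mappings and the least controllability index of their trellises. For abelian $U$ and non-abelian $S$ we give a necessary condition.
\end{abstract}

\textbf{keywords} Group Code, Homomorphic Encoder, Control, Invariant Factors, Majorization.

\section{Introduction}

A convolutional encoder protects a stream of symbols by making each output depend on the present input and on a finite memory. When inputs, memory and outputs are groups and the dependence is homomorphic, the output sequences form a group code. The machine is then a wide-sense homomorphic encoder (WSHE) $M=(U,S,Y,\nu,\omega)$ \cite{lm}. Its next state mapping $\nu$ and its output mapping $\omega$ are defined on an extension $U\boxtimes S$ of the information group $U$ by the states group $S$. The code is a dynamical system in the sense of Willems \cite{willems}, and a basic requirement on it is controllability. Since $U$ fixes the information rate and $S$ the size of the trellis, it is natural to ask which pairs $(U,S)$ are compatible with this requirement.

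The general structure of group codes is due to Kitchens \cite{kitchens}, Forney and Trott \cite{ft}, and Loeliger and Mittelholzer \cite{lm}. In \cite{lm} and in the work of Mackenthun \cite{mack}, the groups of a controllable trellis are characterized by the existence of suitable normal chains and isomorphisms. In \cite{mack} there is also an algorithm to construct states groups. Fagnani and Zampieri \cite{fz96,fz01} developed polynomial methods for abelian codes, their input groups and their realizations. An explicit restriction on $S$ was found by Arpasi \cite{arpasi12}: for an abelian extension with $U=\Z_p$, $p$ prime, control forces $S\cong\Z_p^j$. He treated non-abelian extensions of $\Z_p$ in \cite{arpasi11}. The conclusions of \cite{arpasi12} ask for the structure of $S$ when $U$ is elementary abelian or cyclic.

Here we give a necessary and sufficient numerical condition, valid for all finite abelian $U$ and $S$. As far as we know, no such condition was available. Like \cite{arpasi12}, we work with encoders whose paths and codewords are in bijection, and we call them observable. The paper has the following plan.\\
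\underline{Section 2} fixes the notation for extensions and encoders, and introduces the gap group $\Gamma(S)$ of an abelian group.\\
\underline{Section 3} recalls how the control of a code is read from its trellis.\\
\underline{Section 4} contains the new results, which are these:
\begin{itemize}
\item For every abelian extension, the number of controllable next state mappings is given by a product formula (Theorem \ref{theo:count}). It is positive exactly when $U\boxtimes S$ contains a copy of $S\oplus\Z_{\exp S}$. For elementary abelian extensions, the formula reduces to the count of reachable pairs over $\F_p$ by Helmke, Jordan and Lieb \cite{hjl}; see also Ram \cite{ram}.
\item For every abelian extension, the least controllability index of a next state mapping is determined by explicit inequalities (Theorem \ref{theo:index}).
\item If $U$ is abelian and $\nu$ is controllable, then $U$ bounds the gap groups of all the derived factors of $S$ together, whether or not $S$ is abelian (Theorem \ref{theo:derived}).
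\item Finite abelian groups $U$ and $S$ belong to an observable WSHE with controllable code if and only if $|k\Gamma(S)|$ divides $|kU|$ for all $k\geq1$. This is the main result, Theorem \ref{theo:main}.
\end{itemize}

\section{Extensions of groups and their codes}

All alphabet groups are finite. Abelian groups are written additively, and $\exp A$ is the exponent of $A$.

\begin{definition}
An \textbf{extension} $B=U\boxtimes S$ is a group $B$ together with a surjective homomorphism $\pi:B\rightarrow S$ whose kernel is identified with $U$. It is called abelian when $B$ is abelian.
\end{definition}

An abelian $p$-group $A$ has \textit{type} $\alpha=(\alpha_1\geq\alpha_2\geq\dots)$ if $A\cong\bigoplus_j\Z_{p^{\alpha_j}}$. Partitions are padded with zeros when needed. We put $\rk A=\dim_{\F_p}A/pA$ and $A[p^a]=\{x\;;\;p^ax=0\}$. With $x^+=\max(x,0)$,
\[
\rk p^tA=\#\{j\;;\;\alpha_j>t\},\qquad \log_p|p^tA|=\sum_j(\alpha_j-t)^+ .
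\]
The group $A$ has a subgroup of type $\beta$ if and only if $\beta_j\leq\alpha_j$ for all $j$.

\begin{definition}
Let $S\cong\Z_{s_1}\oplus\dots\oplus\Z_{s_n}$ with $s_{i+1}\mid s_i$ and $s_{n+1}=1$. The \textbf{gap group} of $S$ is
\[
\Gamma(S)=\Z_{s_1/s_2}\oplus\Z_{s_2/s_3}\oplus\dots\oplus\Z_{s_n/s_{n+1}} .
\]
For abelian groups $A$ and $U$ we write $A\preceq U$ when $|kA|$ divides $|kU|$ for every integer $k\geq1$.
\end{definition}

The order of $\Gamma(S)$ is $\exp S$. The relation $\preceq$ is transitive and compatible with direct sums, and it can be checked one prime at a time.

\begin{lemma}\label{lem:order}
\begin{enumerate}
\item If $U'$ is a subgroup of an abelian group $U$, then $U'\oplus(U/U')\preceq U$.
\item If $A$ and $U$ are abelian $p$-groups of types $\delta$ and $\alpha$, then $A\preceq U$ if and only if
\begin{equation}\label{eq:major}
\delta_1+\dots+\delta_r\leq\alpha_1+\dots+\alpha_r\quad\mbox{for all }r\geq1 .
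\end{equation}
\end{enumerate}
\end{lemma}
\pf The kernel of the surjection $kU\rightarrow k(U/U')$ contains $kU'$, which proves item 1.

Item 2 is a standard fact on weak majorization. The relation $A\preceq U$ says that $\sum_j(\delta_j-t)^+\leq\sum_j(\alpha_j-t)^+$ for all integers $t\geq0$. If this holds, the choice $t=\alpha_r$ gives
\[
\sum_{j\leq r}\delta_j\leq rt+\sum_j(\delta_j-t)^+\leq rt+\sum_j(\alpha_j-t)^+=\sum_{j\leq r}\alpha_j .
\]
Conversely, given $t$, apply (\ref{eq:major}) with $r=\#\{j\;;\;\delta_j>t\}$ and subtract $rt$. \lqqd

To construct extensions we use two classical results. The Littlewood--Richardson coefficients are defined by the expansion $s_{\lambda/\mu}=\sum_\beta c^\lambda_{\mu\beta}s_\beta$ of a skew Schur function.
\begin{itemize}
\item[(K)] (Klein \cite{klein}.) For every prime $p$, an abelian $p$-group of type $\lambda$ has a subgroup of type $\beta$ with quotient of type $\mu$ if and only if $c^\lambda_{\mu\beta}>0$.
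\item[(Y)] (Young's rule, \cite[Chapter I]{macdonald}.) Suppose that no column of $\lambda/\mu$ has two cells, and let $\delta$ be the list of its row lengths in decreasing order. Then $s_{\lambda/\mu}$ is the product $h_{\delta_1}h_{\delta_2}\cdots$ of complete symmetric functions, so $c^\lambda_{\mu\beta}$ is the Kostka number $K_{\beta\delta}$. This number is positive if $\sum_j\beta_j=\sum_j\delta_j$ and $\beta_1+\dots+\beta_r\geq\delta_1+\dots+\delta_r$ for all $r$.
\end{itemize}

\subsection{The code generated by an encoder}

\begin{definition}[\cite{lm,arpasi12}]
A \textbf{WSHE} $M=(U,S,Y,\nu,\omega)$ over $B=U\boxtimes S$ consists of a surjective homomorphism $\nu:B\rightarrow S$ and a homomorphism $\omega:B\rightarrow Y$ such that $b\mapsto(\pi(b),\omega(b),\nu(b))$ is injective.
\end{definition}

An element $b\in B$ is a \textit{branch} going from the state $\pi(b)$ to the state $\nu(b)$. A \textit{path} is a sequence of branches with $\nu(b_i)=\pi(b_{i+1})$. The code $\mathcal{C}\subset Y^\Z$ of $M$ consists of the sequences $\{\omega(b_i)\}_{i\in\Z}$ given by bi-infinite paths. We say that $M$ is \textbf{observable} if different bi-infinite paths give different codewords. Every surjective $\nu$ belongs to an observable WSHE, since we may take $Y=B$ and $\omega$ the identity.

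Observability is used in \cite[Section 3.1]{arpasi12}, and without it there is no restriction on $S$. Indeed, for any $S$, the encoder with $B=U\times S$, $\nu(u,s)=s$ and $\omega(u,s)=u$ produces the whole of $U^\Z$.

\begin{example}\label{ex:first}
Let $B=\Z_4\oplus\Z_4\oplus\Z_2$ and $S=\Z_4\oplus\Z_2$, with $\pi(x,y,z)=(x,y\bmod 2)$ and $\nu(x,y,z)=(y,z)$. Here $U=0\oplus2\Z_4\oplus\Z_2\cong\Z_2^2$, and the extension does not split.
\end{example}

\section{Control of group codes}

\begin{definition}
The code $\mathcal{C}$ is \textbf{$L$-controllable} if for all $\bm{y},\bm{y}'\in\mathcal{C}$ some codeword agrees with $\bm{y}$ on $(-\infty,0)$ and with $\bm{y}'$ on $[L,+\infty)$. It is \textbf{controllable} if this holds for some $L$.
\end{definition}

\subsection{Reachable states of the trellis}

Let $e$ denote the neutral element. For any homomorphism $\nu:B\rightarrow S$ put
\[
S_0=\{e\},\qquad S_{t+1}=\nu(\pi^{-1}(S_t)).
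\]
Thus $S_t$ is the set of final states of the paths of length $t$ that start at $e$. These subgroups form an increasing chain. We say that $\nu$ is \textbf{controllable} if $S_L=S$ for some $L$, and we call the least such $L$ the \textbf{index} of $\nu$. A controllable $\nu$ is automatically surjective. The next statement is standard (compare \cite{lm,arpasi12}), and we prove it for completeness.

\begin{theorem}\label{theo:trellis}
An observable WSHE produces a controllable code if and only if $\nu$ is controllable. If $\omega$ is injective, the code is $L$-controllable if and only if $S_L=S$.
\end{theorem}
\pf Suppose $S_L=S$ and let $s,s'\in S$. Take any path of length $L$ starting at $s$, and let $s''$ be its final state. Its product with a path of length $L$ from $e$ to $(s'')^{-1}s'$ goes from $s$ to $s'$. So every past can be joined to every future in $L$ steps.

Conversely, let $\mathcal{C}$ be $L$-controllable. The map from paths to codewords is a continuous bijection of compact spaces that commutes with the shift. Its inverse is uniformly continuous, so for some $r\geq0$ the branch $b_i$ is determined by $y_{i-r},\dots,y_{i+r}$. If $\omega$ is injective we take $r=0$. Let $s\in S$. Since $\pi$ and $\nu$ are surjective, there is a bi-infinite path $\bm{b}'$ with $\pi(b'_{L+r})=s$. Join the past of the neutral codeword to the future of the codeword of $\bm{b}'$. The path $\bm{b}$ of the resulting codeword has $b_{-r-1}=e$ and $b_{L+r}=b'_{L+r}$. Hence $s\in S_{L+2r}$. \lqqd

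In Example \ref{ex:first} we have $S_1=2\Z_4\oplus\Z_2$ and $S_2=S$. So an elementary abelian information group can control a states group that is not elementary abelian.

\section{The WSHE $(U,S,Y,\nu,\omega)$ with $U$ an arbitrary abelian group}

We first fix an abelian extension and study all the mappings $\nu$ on it. Afterwards we let the extension vary, which leads to the main theorem.

If $B$ is abelian, then $\pi$, $\nu$ and the $S_t$ split into their primary components, and $S_L=S$ holds if and only if it holds for each prime. Therefore in Sections \ref{sec:count} and \ref{sec:index} we assume, unless stated otherwise, that $B$ is an abelian $p$-group. We denote the type of $B$ by $\lambda$ and the type of $S$ by $\mu=(\mu_1,\dots,\mu_n)$, where $n=\rk S$ and $\mu_{n+1}=0$.

\subsection{The number of controllable mappings}\label{sec:count}

Consider the $\F_p$-spaces $V=B/pB$ and $W=S/pS$, with the bases given by cyclic decompositions of types $\lambda$ and $\mu$. For $a\geq0$ let $V_a\subset V$ and $W_a\subset W$ be the images of $B[p^a]$ and $S[p^a]$. They are spanned by the basis vectors with $\lambda_j\leq a$ and with $\mu_i\leq a$, respectively. A linear map $Q:V\rightarrow W$ is \textit{admissible} if $QV_a\subset W_a$ for all $a$. Equivalently, row $i$ of its matrix vanishes outside the first $\ell_i$ columns, where
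\[
\ell_i=\#\{j\;;\;\lambda_j\geq\mu_i\},\qquad \ell_1\leq\ell_2\leq\dots\leq\ell_n .
\]
Let $P,Q:V\rightarrow W$ be the maps induced by $\pi$ and $\nu$, and put
\begin{equation}\label{eq:R}
R_0=0,\qquad X_t=P^{-1}(R_t),\qquad R_{t+1}=QX_t .
\end{equation}

\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item The map $\nu\mapsto Q$ is a homomorphism from $\Hom(B,S)$ onto the group of admissible maps. In particular $P$ is admissible.
\item $S_t=S$ if and only if $R_t=W$.
\end{enumerate}
\end{lemma}
\pf A homomorphism $\Z_{p^{\lambda_j}}\rightarrow\Z_{p^{\mu_i}}$ vanishes modulo $p$ if $\lambda_j<\mu_i$. If $\lambda_j\geq\mu_i$, it can send $1$ to any element. This proves item 1.

Since $\pi(pB)=pS$, we have $\pi^{-1}(S_t+pS)=\pi^{-1}(S_t)+pB$. By induction, $R_t$ is the image of $S_t$ in $W$. Finally, $S_t+pS=S$ implies $S_t+p^aS=S$ for all $a$, and so $S_t=S$. \lqqd

For any surjective linear map $P:\F_p^\ell\rightarrow\F_p^r$ and any linear $Q:\F_p^\ell\rightarrow\F_p^r$, call $(P,Q)$ \textit{reachable} if the spaces $R_t$ of (\ref{eq:R}) eventually equal $\F_p^r$. In a basis where $P=(I\;\;0)$ and $Q=(F\;\;G)$, this is the usual reachability of $(F,G)$. We need two results of linear systems theory, both valid over any field.
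\begin{itemize}
\item[(H)] (Hautus \cite{hautus}.) The pair $(P,Q)$ is reachable if and only if $zP-Q$ has rank $r$ for every $z$ in the algebraic closure $\overline{\F}_p$.
\item[(B)] (Brunovsk\'y \cite{brunovsky}.) Let $(P,Q)$ be reachable and $m=\ell-r$. There are integers $n_1,\dots,n_m\geq0$, a basis $\{v_{j,k}\;;\;0\leq k\leq n_j\}$ of $\F_p^\ell$ and a basis $\{w_{j,k}\;;\;1\leq k\leq n_j\}$ of $\F_p^r$ such that $Pv_{j,k}=w_{j,k}$ and $Qv_{j,k}=w_{j,k+1}$. Here $1\leq j\leq m$ and $w_{j,0}=w_{j,n_j+1}=0$.
\end{itemize}

\begin{lemma}\label{lem:row}
Let $(P,Q)$ be a reachable pair of $r\times\ell$ matrices, with $r\geq0$, and let $x$ be a row vector outside the row space of $P$. Append the row $x$ to $P$ and a uniformly random row $y$ to $Q$. The new pair is reachable with probability $1-p^{\,r+1-\ell}$.
\end{lemma}
\pf With the notation of (B), put $v_j(z)=\sum_{k=0}^{n_j}z^{n_j-k}v_{j,k}$. Then $(zP-Q)v_j(z)=0$. For each $z\in\overline{\F}_p$ these $m$ vectors are independent, so they form a basis of $\ker(zP-Q)$. By (H), the new pair is reachable if and only if the polynomials
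\[
f_j(z)=(zx-y)\,v_j(z),\qquad j=1,\dots,m,
\]
have no common root, that is, have greatest common divisor $1$.

The coefficient of $z^{n_j+1}$ in $f_j$ is the constant $xv_{j,0}$. It is nonzero for some $j$, because the $v_{j,0}$ span $\ker P$. The numbers $yv_{j,k}$ are independent and uniform. Hence so are the coefficients of $1,z,\dots,z^{n_j}$ in $f_j$, taken over all $j$.

Let $g\in\F_p[z]$ be monic of degree $d$. The probability that $g$ divides $f_j$ is $p^{-d}$ if $d\leq n_j+1$. For larger $d$ it is the probability that $f_j=0$. Thus the probability that $g$ divides every $f_j$ is a number $\theta_d$ that depends on $g$ only through $d$. We have $\theta_0=1$, $\theta_1=p^{-m}$, and $\theta_d=0$ for large $d$.

We finish with the usual sieve for coprime polynomials. The zeta function of $\F_p[z]$ is $\sum_gT^{\deg g}=(1-pT)^{-1}$. So the sum of the M\"obius function over the monic polynomials of degree $d$ is $1$ for $d=0$, is $-p$ for $d=1$, and is $0$ for $d\geq2$. The probability that the $f_j$ are coprime is therefore $\theta_0-p\theta_1=1-p^{1-m}$. \lqqd

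\begin{theorem}\label{theo:count}
Let $B=U\boxtimes S$ be an abelian $p$-group. The number of controllable homomorphisms $\nu:B\rightarrow S$ is
\[
|\Hom(B,S)|\;\prod_{i=1}^n\left(1-p^{\,i-\ell_i}\right).
\]
In particular it depends only on the types of $B$ and $S$.
\end{theorem}
\pf Choose $\nu$ uniformly. By Lemma \ref{lem:reduce} the rows of $Q$ are independent random vectors, and row $i$ is uniform among the vectors supported on the first $\ell_i$ columns. Let $E_i$ be the event that the first $i$ rows of $P$ and of $Q$ form a reachable pair, with $E_0$ the sure event. By (H), $E_i\subset E_{i-1}$. By Lemma \ref{lem:reduce}, $E_n$ is the event that $\nu$ is controllable.

The first $i$ rows of both matrices are supported on the first $\ell_i$ columns, and those of $P$ are linearly independent. Fix the first $i-1$ rows of $Q$ so that $E_{i-1}$ holds. By Lemma \ref{lem:row}, with $r=i-1$ and $\ell=\ell_i$, the conditional probability of $E_i$ is $1-p^{\,i-\ell_i}$. The product of these numbers is the probability of $E_n$. \lqqd

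\begin{corollary}\label{cor:exist}
An abelian extension $B=U\boxtimes S$, of any finite order, admits a controllable $\nu$ if and only if $B$ has a subgroup isomorphic with $S\oplus\Z_{\exp S}$. For $p$-groups this means that $\lambda_{i+1}\geq\mu_i$ for all $i$.
\end{corollary}
\pf It is enough to treat $p$-groups. The product in Theorem \ref{theo:count} is nonzero if and only if $\ell_i\geq i+1$ for all $i\leq n$, that is, $\lambda_{i+1}\geq\mu_i$. This says that $\lambda$ contains $(\mu_1,\mu_1,\mu_2,\dots,\mu_n)$, the type of $S\oplus\Z_{\exp S}$. \lqqd

\subsection{The least index of controllability}\label{sec:index}

Unlike the number of controllable mappings, their least index depends on the position of $U$ inside $B$. For subspaces $X$ and $Z$ of a vector space write $[X|Z]=\dim\,(X+Z)/Z$. For $a,b\geq0$ define
\[
\rho(a,b)=[P^{-1}(W_a)\,|\,V_b].
\]
Multiplication by $p^b$ induces an isomorphism $V/V_b\rightarrow p^bB/p^{b+1}B$, and $P^{-1}(W_a)$ is the image in $V$ of $\{x\in B\;;\;p^ax\in U\}$. Hence
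\begin{equation}\label{eq:rho}
\rho(a,b)=\dim\frac{p^{\,b-a}(U\cap p^aB)+p^{b+1}B}{p^{b+1}B}\qquad\mbox{for }a\leq b .
\end{equation}
Since $V_a=V$ and $W_a=W$ for $a\geq\lambda_1$, we let the subscripts of these two chains range over $\{0,1,\dots,\lambda_1\}$.

We will bound $\dim R_L$ from above, in the spirit of the cut bounds known for structured linear systems \cite{poljak}. The main point is that the bound is attained by a time-invariant mapping, even over $\F_2$. Let $\mathcal{Z}$ be the family of all subspaces $W_c+PV_b$. Given a subspace $R\subset W$, we say that $w\in W_h$ is \textit{generic in $W_h$ over $R$} if, for every $Z\in\mathcal{Z}$, the relation $w\in R+Z$ implies $W_h\subset R+Z$.

\begin{lemma}\label{lem:generic}
\begin{enumerate}
\item For all $R$ and $h$ there is a vector that is generic in $W_h$ over $R$.
\item Suppose that $w_j$ is generic in $W_{h_j}$ over $\langle w_1,\dots,w_{j-1}\rangle$ for $j=1,\dots,r$, and let $R=\langle w_1,\dots,w_r\rangle$. For each $Z\in\mathcal{Z}$ there is an $a$ such that
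\[
[R|Z]\geq\#\{j\;;\;h_j>a\}+[W_a|Z].
\]
\end{enumerate}
\end{lemma}
\pf 1. The images of the $W_c$ and of the $PV_b$ are two chains of subspaces of $W/R$. For any two chains there is a basis such that each member of either chain is spanned by a part of it. The image of each $Z\in\mathcal{Z}$ is then also spanned by a part of this basis. Let $w\in W_h$ be a lift of the sum of the basis vectors that lie in the image of $W_h$. If the image of $Z$ contains this sum, it contains every summand.

2. Let $a$ be the largest subscript with $W_a\subset R+Z$, and put $Z'=Z+W_a\in\mathcal{Z}$. If $h_j>a$, then $W_{h_j}\not\subset R+Z=R+Z'$. By genericity, $w_j\notin\langle w_1,\dots,w_{j-1}\rangle+Z'$. Hence $[R|Z']\geq\#\{j\;;\;h_j>a\}$. Since $Z\subset Z'\subset R+Z$, we also have $[R|Z]=[R|Z']+[W_a|Z]$. \lqqd

\begin{lemma}\label{lem:best}
For every admissible $Q$, every $t\geq0$ and every $Z\in\mathcal{Z}$,
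\begin{equation}\label{eq:cut}
[R_{t+1}|Z]\leq\min_a\big([X_t|V_a]+[W_a|Z]\big).
\end{equation}
There is an admissible $Q$ for which equality holds for all $t$ and $Z$.
\end{lemma}
\pf We have $[R_{t+1}|Z]\leq[R_{t+1}|W_a]+[W_a|Z]$, and $[QX_t|W_a]\leq[X_t|V_a]$ because $QV_a\subset W_a$. This proves (\ref{eq:cut}).

Define the height of $v\in V$ as the least $h$ with $v\in V_h$. Call a basis of a subspace $X\subset V$ adapted if, for each $a$, its vectors of height at most $a$ span $X\cap V_a$. In that case $[X|V_a]$ is the number of its vectors of height greater than $a$. An adapted basis of $X$ extends to an adapted basis of any $X'\supset X$, because the maps $(X\cap V_a)/(X\cap V_{a-1})\rightarrow(X'\cap V_a)/(X'\cap V_{a-1})$ are injective.

We construct $Q$ together with a sequence $v_1,v_2,\dots$ of vectors, of heights $h_1,h_2,\dots$. Each time a vector $v_j$ is added to the sequence, we choose $w_j$ generic in $W_{h_j}$ over $\langle w_1,\dots,w_{j-1}\rangle$ and put $Qv_j=w_j$. The sequence begins with an adapted basis of $X_0=\ker P$. Once $Q$ is defined on $X_t$, the spaces $R_{t+1}\supset R_t$ and $X_{t+1}\supset X_t$ are determined, and we extend the sequence to an adapted basis of $X_{t+1}$. When the $X_t$ stop growing, we extend it to an adapted basis of $V$.

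The resulting $Q$ is admissible. For each $t$, some initial segment $v_1,\dots,v_r$ is an adapted basis of $X_t$, and $R_{t+1}=\langle w_1,\dots,w_r\rangle$. Item 2 of Lemma \ref{lem:generic} now gives the inequality opposite to (\ref{eq:cut}). \lqqd

\begin{theorem}\label{theo:index}
Let $B=U\boxtimes S$ be an abelian $p$-group and let $L\geq1$. There is a controllable $\nu:B\rightarrow S$ of index at most $L$ if and only if
\begin{equation}\label{eq:index}
\rho(a_0,a_1)+\rho(a_1,a_2)+\dots+\rho(a_{L-1},a_L)\geq\rk p^{a_L}S
\end{equation}
for all integers $0=a_0\leq a_1\leq\dots\leq a_L<\mu_1$.
\end{theorem}
\pf Let $\kappa=\dim\ker P$. For every subspace $T\subset W$,
\begin{equation}\label{eq:pull}
[P^{-1}(T)|V_b]=\kappa+\dim(T+PV_b)-\dim V_b .
\end{equation}
So $[P^{-1}(T)|V_b]-[T|PV_b]$ does not depend on $T$. Adding this number to both sides of (\ref{eq:cut}), with $Z=PV_b$, we obtain
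\[
[X_{t+1}|V_b]\leq\min_a\big([X_t|V_a]+\rho(a,b)\big).
\]
We also have $[X_0|V_b]=\rho(0,b)$. Iterating, and then using (\ref{eq:cut}) with $Z=0$ and $t=L-1$, we get
\begin{equation}\label{eq:dim}
\dim R_L\leq\min_{a_1,\dots,a_L}\Big(\sum_{t=1}^L\rho(a_{t-1},a_t)+\dim W_{a_L}\Big),\qquad a_0=0 .
\end{equation}
For the map of Lemma \ref{lem:best}, all these inequalities are equalities.

Next we show that the minimum is attained by a nondecreasing sequence. Put $\varepsilon(a,b)=[PV_b|W_a]\geq0$, which vanishes for $a\geq b$. By (\ref{eq:pull}), the expression minimized in (\ref{eq:dim}) equals
\[
\sum_{t=1}^L(\kappa+\dim W_{a_t}-\dim V_{a_t})+\sum_{t=1}^L\varepsilon(a_{t-1},a_t).
\]
The first sum does not depend on the order of $a_1,\dots,a_L$. For $a\leq b\leq c$ we have $W_a+PV_b\subset W_b$, and therefore
\[
\varepsilon(a,c)=[PV_b|W_a]+[PV_c|W_a+PV_b]\geq\varepsilon(a,b)+\varepsilon(b,c).
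\]
Let $0=b_0<b_1<\dots<b_q$ be the distinct values of $a_0,\dots,a_L$. Since $a_0=0$, for each $i\geq1$ some step has $a_{t-1}\leq b_{i-1}$ and $a_t\geq b_i$. So the second sum is at least $\sum_i\varepsilon(b_{i-1},b_i)$, which is its value for the nondecreasing order.

Finally, $\dim W-\dim W_a=\rk p^aS$, and this vanishes for $a\geq\mu_1$. Thus the minimum in (\ref{eq:dim}) is at least $\dim W$ exactly when all the inequalities (\ref{eq:index}) hold. Lemma \ref{lem:reduce} completes the proof. \lqqd

For an elementary abelian $U$ we can also optimize over the extension.

\begin{corollary}\label{cor:index}
Let $S\neq0$ be an abelian $p$-group of type $\mu$. Put $r_b=\rk p^bS$, and let $c_a$ be the number of parts of $\mu$ equal to $a$. Some abelian extension $\Z_p^m\boxtimes S$ admits a controllable $\nu$ of index at most $L$ if and only if $L\geq\mu_1$ and the numbers
\[
q_a=\max_{a\leq b<\mu_1}\left\lceil\frac{r_b}{L-b}\right\rceil\qquad(0\leq a<\mu_1)
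\]
satisfy $\sum_aq_a\leq m$ and $q_a\leq c_a$ for $1\leq a<\mu_1$.
\end{corollary}
\pf Since $pU=0$, formula (\ref{eq:rho}) gives $\rho(a,b)=0$ for $a<b$. The numbers
\[
u_a=\rho(a,a)=\dim\frac{U\cap p^aB}{U\cap p^{a+1}B}=\rk p^aB-r_a
\]
have sum $m$. As $pB$ is a quotient of $B/U\cong S$, for $a\geq1$ we have $\rk p^aB\leq r_{a-1}$, that is, $u_a\leq c_a$. Conversely, all nonnegative integers $u_a$ with these two properties occur. To see this, take the direct sum of $u_a$ copies of the reduction $\Z_{p^{a+1}}\rightarrow\Z_{p^a}$ for $a\geq0$, and of $c_a-u_a$ copies of the identity of $\Z_{p^a}$ for $a\geq1$.

Fix $a_L=b$. The least value of the left side of (\ref{eq:index}) is $0$ if $b\geq L$, and is $(L-b)\min_{a\leq b}u_a$ if $b<L$. So the condition of Theorem \ref{theo:index} says that $L\geq\mu_1$ and $u_a\geq q_a$ for all $a<\mu_1$. Such $u_a$ exist exactly under the stated conditions, because any surplus can be added to $u_0$. \lqqd

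\begin{example}
The group $B=\Z_4^2\oplus\Z_2^2$ is an extension by $S=\Z_4\oplus\Z_2$ both of $\Z_4\oplus\Z_2$, as a direct sum, and of $\Z_2^3$. In both cases a fraction $(1-\frac12)(1-\frac14)=\frac38$ of the homomorphisms $\nu$ is controllable. The least index is $1$ in the first case, and at least $2$ in the second.
\end{example}

\subsection{The possible states groups}

\begin{lemma}\label{lem:nec}
If an abelian extension $B=U\boxtimes S$ admits a controllable $\nu$, then $\Gamma(S)\preceq U$.
\end{lemma}
\pf We may assume that $B$ is a $p$-group. Fix $t\geq0$ and consider the descending chain of subgroups $p^tU\cap p^kB$, $k\geq0$. We claim that it drops strictly from $k$ to $k+1$ whenever
\begin{equation}\label{eq:range}
\mu_{i+1}+t\leq k<\mu_i\quad\mbox{for some }i\leq n .
\end{equation}
Put $a=k-t$. Both $p^aS$ and $p^kS$ have rank $i$. Hence the surjection $p^aS/p^{a+1}S\rightarrow p^kS/p^{k+1}S$, given by multiplication by $p^t$, is injective.

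By Corollary \ref{cor:exist} we have $\lambda_{i+1}\geq\mu_i>k$, so $\rk p^kB\geq i+1>\rk p^kS$. Thus some $x\in B$ satisfies $p^kx\notin p^{k+1}B$ and $\pi(p^kx)\in p^{k+1}S$. By the injectivity just noted, $\pi(p^ax)\in p^{a+1}S$. Therefore $u=p^ax-p^{a+1}x'$ lies in $U$ for some $x'\in B$. The element $p^tu=p^kx-p^{k+1}x'$ lies in $p^kB$ and not in $p^{k+1}B$, which proves the claim.

The ranges (\ref{eq:range}) for different $i$ are disjoint. Consequently
\[
\log_p|p^tU|\geq\sum_{i=1}^n(\mu_i-\mu_{i+1}-t)^+=\log_p|p^t\Gamma(S)| ,
\]
as required. \lqqd

\begin{lemma}\label{lem:suf}
If $U$ and $S$ are abelian and $\Gamma(S)\preceq U$, then some abelian extension $U\boxtimes S$ admits a controllable $\nu$.
\end{lemma}
\pf We may assume that $U$, $S$ and $\Gamma(S)$ are $p$-groups, of types $\alpha$, $\mu$ and $\delta$. The parts of $\delta$ are the gaps $\mu_i-\mu_{i+1}$, whose sum is $\mu_1$. Define a partition $\beta$ by
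\[
\beta_1+\dots+\beta_r=\min(\mu_1,\;\alpha_1+\dots+\alpha_r),\qquad r\geq1 .
\]
Then $\beta_j\leq\alpha_j$ for all $j$, so $U$ has a subgroup $U_0$ of type $\beta$. By (\ref{eq:major}), $\beta$ has sum $\mu_1$, and its partial sums are at least those of $\delta$.

Let $B_0=S\oplus\Z_{p^{\mu_1}}$, of type $\lambda=(\mu_1,\mu_1,\mu_2,\dots,\mu_n)$. The first row of $\lambda/\mu$ is empty, and row $i+1$ occupies the columns $\mu_{i+1}+1,\dots,\mu_i$. So no column has two cells, and the row lengths are the parts of $\delta$. By (Y), $c^\lambda_{\mu\beta}>0$. By (K), there is an embedding $\iota:U_0\rightarrow B_0$ with $B_0/\iota(U_0)\cong S$. Now put
\[
B=(B_0\oplus U)/\{(\iota(u),-u)\;;\;u\in U_0\}.
\]
Both $U$ and $B_0$ embed in $B$, and $B/U\cong B_0/\iota(U_0)\cong S$. Thus $B$ is an abelian extension of $U$ by $S$ that contains $S\oplus\Z_{\exp S}$, and Corollary \ref{cor:exist} applies. \lqqd

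We now allow $B$ and $S$ to be non-abelian. Write $G^{(j)}$ for the derived series of a group $G=G^{(0)}$. The solvability in the next statement is known \cite[Corollary 14]{mack}; the new part is the bound.

\begin{theorem}\label{theo:derived}
Let $U$ be abelian and let $B=U\boxtimes S$ be any extension that admits a controllable $\nu$. Then $S$ is solvable and
\[
\bigoplus_{j\geq0}\Gamma\big(S^{(j)}/S^{(j+1)}\big)\preceq U .
\]
\end{theorem}
\pf Let $S_L=S$. Since $\nu$ is surjective, each $S_t$ is normal in $S$. The group $S_1=\nu(U)$ is abelian. For $t\geq1$, $\nu$ maps $\pi^{-1}(S_t)/\pi^{-1}(S_{t-1})\cong S_t/S_{t-1}$ onto $S_{t+1}/S_t$. So all these factors are abelian, and $S$ is solvable.

Both $\pi$ and $\nu$ map $B^{(j)}$ onto $S^{(j)}$. They induce surjections of abelian groups
\[
\pi_j,\nu_j:B^{(j)}/B^{(j+1)}\rightarrow S^{(j)}/S^{(j+1)} .
\]
With $U_j=U\cap B^{(j)}$, the kernel of $\pi_j$ is $U_jB^{(j+1)}/B^{(j+1)}\cong U_j/U_{j+1}$.

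The paths of length $L$ that start at $e$ form a subgroup $H$ of the direct power $B^L$. Taking the final state is a homomorphism of $H$ onto $S$, so it maps $H^{(j)}$ onto $S^{(j)}$. All branches of a path in $H^{(j)}$ lie in $B^{(j)}$. Reducing these paths modulo $B^{(j+1)}$ shows that $\nu_j$ is controllable.

By Lemma \ref{lem:nec}, $\Gamma(S^{(j)}/S^{(j+1)})\preceq U_j/U_{j+1}$. Repeated use of item 1 of Lemma \ref{lem:order} gives $\bigoplus_jU_j/U_{j+1}\preceq U$, and the theorem follows. \lqqd

\begin{theorem}\label{theo:main}
For finite abelian groups $U$ and $S$ the following are equivalent.
\begin{enumerate}
\item Some observable WSHE $(U,S,Y,\nu,\omega)$, over an extension that need not be abelian, produces a controllable code.
\item Some observable WSHE $(U,S,Y,\nu,\omega)$ over an abelian extension produces a controllable code.
\item $|k\Gamma(S)|$ divides $|kU|$ for every integer $k\geq1$.
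\item For each prime $p$ and each $r\geq1$, the sum of the $r$ largest gaps $\mu_i-\mu_{i+1}$ is at most $\alpha_1+\dots+\alpha_r$. Here $\alpha$ and $\mu$ are the types, padded with zeros, of the $p$-components of $U$ and $S$.
\end{enumerate}
\end{theorem}
\pf Items 3 and 4 are equivalent by Lemma \ref{lem:order}, and 2 clearly implies 1. If 1 holds, then $\nu$ is controllable by Theorem \ref{theo:trellis}, and Theorem \ref{theo:derived} gives 3. If 3 holds, take $B$ and $\nu$ from Lemma \ref{lem:suf}, with $Y=B$ and $\omega$ the identity. This WSHE is observable, and its code is controllable by Theorem \ref{theo:trellis}. \lqqd

\begin{corollary}\label{cor:cases}
Let $U=\Z_N^m$ with $m\geq1$, and let $S\cong\Z_{s_1}\oplus\dots\oplus\Z_{s_n}$ with $s_{i+1}\mid s_i$ and $s_{n+1}=1$. The conditions of Theorem \ref{theo:main} hold if and only if $s_1$ divides $N^m$ and every $s_i/s_{i+1}$ divides $N$. In particular:
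\begin{enumerate}
\item For $U=\Z_N$, they hold if and only if $NS=0$.
\item For $U=\Z_p^m$, they hold if and only if $S\cong\Z_p^{c_1}\oplus\Z_{p^2}^{c_2}\oplus\dots\oplus\Z_{p^h}^{c_h}$ with $0\leq h\leq m$ and $c_1,\dots,c_h\geq1$.
\end{enumerate}
\end{corollary}
\pf Let $p^v$ be the exact power of $p$ dividing $N$. Then $\alpha_1+\dots+\alpha_r=v\min(r,m)$. So item 4 of Theorem \ref{theo:main} says that each gap is at most $v$ and that the sum $\mu_1$ of the gaps is at most $vm$. \lqqd

The main theorem of \cite{arpasi12} is the ``only if'' part of item 2 for $m=1$. For a general $U$, its order and rank do not decide the question. For instance, $S=\Z_{16}\oplus\Z_2$ has gaps $3$ and $1$, so it can be controlled by $\Z_8\oplus\Z_2$ but not by $\Z_4\oplus\Z_4$.

\section{Conclusions}

Theorem \ref{theo:main} determines, for observable encoders, all the abelian states groups that a given finite abelian information group can control. Corollary \ref{cor:cases} answers the question of \cite{arpasi12} on the structure of $S$. Once an abelian extension is chosen, Theorems \ref{theo:count} and \ref{theo:index} give the number of controllable next state mappings and their least index.

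Two problems remain. For a non-abelian $S$, Theorem \ref{theo:derived} gives only a necessary condition. Also, the least index over all abelian extensions of $U$ by $S$ can be found by applying Theorem \ref{theo:index} to finitely many extensions, but we have made this explicit only for $U=\Z_p^m$. A formula in terms of the types of $U$ and $S$ would be of interest.

\end{document}
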